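# BREAKDOWN-FREE GMRES AND THE NUMBER OF TRANSPOSE-FREE PRODUCTS NEEDED TO SOLVE A SINGULAR SYSTEM EXACTLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** When GMRES breaks down on a consistent singular system $Ax=b$ without solving it, a theorem of Reichel and Ye places the missing part of the solution in the generalized null space of $A$. Their breakdown-free GMRES looks for it in further Krylov subspaces. We determine the cost of this search in exact arithmetic. With Gaussian starting vectors, the number of further subspaces needed is almost surely the number of nilpotent Jordan blocks of order greater than $h$, where $h$ is the largest integer with $b\in\mathcal R(A^h)$. We then find, for every similarity class of real pairs $(A,b)$, consistent or not, the least number of products with $A$ after which the vectors multiplied by an adaptive randomized algorithm can span an exact least-squares solution. Products with $A^T$ are not allowed. A slightly modified breakdown-free GMRES, which is not told the class, almost surely reaches such a solution within twice this number of products.

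**Key words.** GMRES, singular matrix, breakdown, invariant factors, matrix-vector complexity

**AMS subject classifications.** 65F10, 65F20, 15A21, 68Q17

## 1. Introduction

Consider a linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n\setminus\{0\}, \tag{1.1}$$

whose matrix may be singular and is accessible only through products $y\mapsto Ay$. Arithmetic is exact throughout. We write $\mathcal R(\cdot)$ for the range, $\mathcal N(\cdot)$ for the null space, and $\mathcal K(z_1,\dots,z_j)$ for the smallest $A$-invariant subspace containing $z_1,\dots,z_j$. We abbreviate $\mathcal K:=\mathcal K(b)$.

Started from $x_0=0$, GMRES [15] minimizes the Euclidean norm of the residual over $\mathcal K_k=\operatorname{span}\{b,\dots,A^{k-1}b\}$. It breaks down at step $N=\dim\mathcal K$. Ipsen and Meyer [10] showed that it has then solved (1.1) precisely when $b$ lies in the range of the Drazin inverse of $A$. Conditions for obtaining a solution or a least-squares solution are also studied in [1, 2, 9, 11]. Preconditioners built from $A^T$ make the method applicable to arbitrary singular systems [16].

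Reichel and Ye [13, Theorem 2.1] proved that if GMRES breaks down without solving a consistent system, then every solution satisfies

$$x\in\mathcal K_{N-1}+\mathcal N(A^p), \tag{1.2}$$

where $p$ is the index of $A$. This led them to breakdown-free GMRES (BFGMRES), which starts a new Krylov sequence, for instance from a random vector, after each unsuccessful breakdown. The inclusion (1.2) does not say how many sequences or products are required, or whether another strategy would be cheaper. For nilpotent $A$ its right-hand side is all of $\mathbb R^n$. The present paper answers these questions.

Let $f_1,f_2,\dots$ be the monic invariant factors of $A$, ordered so that $f_{i+1}\mid f_i$ and continued by ones. Thus $f_1$ is the minimal polynomial. The multiplicities $p_1\ge p_2\ge\cdots$ of zero as a root of these polynomials are the orders of the nilpotent Jordan blocks. For a consistent system define

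$$h:=\sup\{i: b\in\mathcal R(A^i)\}\in\{1,2,\dots,\infty\},\qquad s:=\#\{i:p_i>h\}. \tag{1.3}$$

Let $\delta$ be the least degree of a monic polynomial $\pi$ with $\pi(A)b\in\mathcal R(f_{s+1}(A))$, and put

$$D:=\delta+\sum_{i=1}^s(\deg f_i-1). \tag{1.4}$$

We show that, almost surely, $\mathcal K$ must be extended by exactly $s$ random Krylov subspaces to contain a solution, and that a version of BFGMRES stops after exactly $D+s\le(1+1/h)D$ products.

Our main result, Theorem 4.1, concerns all algorithms that use only products with $A$, applied to the class of matrices $S^{-1}AS$ with $Sb=b$. On this class $D$ products suffice for the vectors multiplied to span a solution. With fewer products, any adaptive randomized algorithm fails with probability one for almost every $S$, even if it knows the class. For inconsistent systems and least-squares solutions the corresponding number is $\operatorname{rank}A$.

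The closest upper bound known to us is due to Eberly [6]. His block Lanczos method over finite fields solves a system when the block size exceeds the number of nilpotent Jordan blocks of order at least two. That number is at least $s$ and can be arbitrarily larger, because it does not take $b$ into account.

Lower bounds for deterministic solvers are classical; see Nemirovsky [12]. For randomized transpose-free algorithms, Dereziński, Epperly, and Meyer [5] proved that $n$ products are needed in the worst case, even for orthogonal matrices. Chen et al. [3] determined the complexity up to constant factors for normal matrices of bounded condition number whose spectrum avoids a sector. Halikias, Hochstenbach, and Townsend [8] proved nonidentifiability results for least-squares problems. The bounds in [3, 5] allow approximate solutions and concern nonsingular matrices. Ours concern exact solutions, hold for every Jordan structure and right-hand side, and are attained. The simulation of adaptive algorithms by block Krylov methods [4], on which several of the earlier bounds rest, increases the number of products, so we use an algebraic argument instead.

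Section 2 characterizes the extended Krylov subspaces that contain a solution. Section 3 counts the steps of BFGMRES, and section 4 proves the main result. Section 5 gives examples.

## 2. Solutions in extended Krylov subspaces

We write $Z_j:=\mathcal K(z_1,\dots,z_j)$ and $Z_0:=\{0\}$. "Almost every" refers to Lebesgue measure. The first lemma is a standard observation on spaces of matrices of bounded rank; cf. Flanders [7].

**LEMMA 2.1.** *Let $F_\theta:L\to X$ be linear maps of real vector spaces that depend affinely on $\theta\in\mathbb R^m$, and let $\dim X<\infty$. For almost every $\theta$, each $e\in L$ with $F_\theta e=0$ satisfies $F_{\theta'}e\in F_\theta L$ for all $\theta'$.*

*Proof.* The rank of $F_\theta$ takes its maximal value $r$ outside the zero set of a nonzero polynomial. For such a $\theta$, choose $e_1,\dots,e_r$ with independent images. Suppose that $F_\theta e=0$ and $F_{\theta'}e\notin F_\theta L$. The map with parameter $\theta+\eta(\theta'-\theta)$ sends $e$ to $\eta F_{\theta'}e$. For small $\eta\ne0$ it therefore sends $e_1,\dots,e_r,e$ to independent vectors, a contradiction. $\square$

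Part (i) of the next lemma is familiar from the analysis of block Krylov methods in computer algebra; cf. [17].

**LEMMA 2.2.** *Let $A$ act on a finite-dimensional real space $X$ with invariant factors $f_i$, and fix $u\in X$. For almost every $(z_1,\dots,z_j)\in X^j$:*

(i) *$Z_j$ has an invariant complement. The invariant factors on $Z_j$ are $f_1,\dots,f_j$, and those on $X/Z_j$ are $f_{j+1},f_{j+2},\dots$.*

(ii) *$u\in Z_j$ if and only if $u\in f_{j+1}(A)X$.*

*Proof.* Identify $X$ with $\bigoplus_i\mathbb R[t]/(f_i)$. For almost every $z_1$, its first component is a unit of $\mathbb R[t]/(f_1)$. Then $X=Z_1\oplus\bigoplus_{i\ge2}\mathbb R[t]/(f_i)$. Project $z_2,\dots,z_j$ along $Z_1$ onto the second summand and use induction to obtain (i).

By (i), $\pi(A)X\subset Z_j$ if and only if $f_{j+1}\mid\pi$. This gives one implication in (ii). For the other, apply Lemma 2.1 to

$$(\alpha,\pi_1,\dots,\pi_j)\mapsto \alpha u+\sum_i\pi_i(A)z_i,\qquad \alpha\in\mathbb R,\quad\pi_i\in\mathbb R[t],$$

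with parameter $(z_1,\dots,z_j)$. If $u=\sum_i\pi_i(A)z_i$, the range of this map is $Z_j$, and varying $z_i$ shows that $\pi_i(A)X\subset Z_j$. Hence $f_{j+1}$ divides every $\pi_i$. $\square$

**2.1. Consistent systems.** The following theorem replaces the generalized null space in (1.2) by a sharp number of random Krylov subspaces.

**THEOREM 2.3.** *Let (1.1) be consistent, and define $h,s,D$ by (1.3) and (1.4). For almost every $z_1,\dots,z_s$:*

(i) *If $j<s$, then $b\notin A(\mathcal K+Z_j)+\mathcal R(A^{h+1})$. In particular, $\mathcal K+Z_j$ contains no solution.*

(ii) *$\mathcal K+Z_s$ contains a solution.*

(iii) *$\dim(\mathcal K+Z_s)=D+s$ and $\dim A(\mathcal K+Z_s)=D$.*

*Proof.* Let $j<s$, so that $h$ is finite. On $X=\mathbb R^n/\mathcal R(A^{h+1})$ the first $s$ invariant factors equal $t^{h+1}$, which annihilates $X$. The class of $b$ in $X$ is nonzero. Lemma 2.2(ii) gives $b\notin Z_j+\mathcal R(A^{h+1})$. Since $A\mathcal K\subset\mathcal R(A^{h+1})$, this proves (i).

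Write $f_{s+1}=t^{p_{s+1}}\gamma$ with $\gamma(0)\neq0$. Since $p_{s+1}\le h$, we have $\gamma(A)b\in\mathcal R(f_{s+1}(A))\subset Z_s$. This vector also lies in $\mathcal R(A)$, and $Z_s\cap\mathcal R(A)=AZ_s$ because $Z_s$ has an invariant complement. Thus $\gamma(0)b\in AZ_s+A\mathcal K$, which proves (ii).

Apply Lemma 2.2(ii) to the vectors $\pi(A)b$, where $\pi$ runs through the finitely many monic divisors of $f_1$. It follows that the minimal polynomial of $b$ modulo $Z_s$ has degree $\delta$. Hence $U:=\mathcal K+Z_s$ has dimension $\delta+\sum_{i\le s}\deg f_i=D+s$. By (ii), $U/AU$ is spanned by the classes of $z_1,\dots,z_s$. By Lemma 2.2(i), $Z_s$ contains $s$ independent null vectors of $A$. Therefore $\dim U/AU=s$. $\square$

We have $s=0$ exactly when $h=\infty$, which is the criterion of [10]. In that case $D=N$.

**2.2. Inconsistent systems.** Let $\hat b$ be the orthogonal projection of $b$ onto $\mathcal R(A)$. Let $\tilde f_1,\tilde f_2,\dots$ be the invariant factors of the map induced by $A$ on $\mathcal R(A)/A\mathcal K$, and define

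$$\sigma:=\min\{j\ge0:\ \hat b\in A\mathcal K+\tilde f_{j+1}(A)\mathcal R(A)\}. \tag{2.1}$$

This is at most the number of nonconstant $\tilde f_i$, so $\sigma\le\operatorname{rank}A$.

**THEOREM 2.4.** *For almost every $z_1,\dots,z_j$, the space $\mathcal K+Z_j$ contains a least-squares solution of (1.1) if and only if $j\ge\sigma$.*

*Proof.* The space contains such a solution exactly when $\hat b\in A\mathcal K+\mathcal K(Az_1,\dots,Az_j)$. The linear map $z\mapsto Az+A\mathcal K$ is onto $X=\mathcal R(A)/A\mathcal K$, so preimages of null sets are null sets. Apply Lemma 2.2(ii) in $X$, and note that the spaces $\tilde f_{j+1}(A)X$ increase with $j$. $\square$

The situation of [13, Theorem 2.7] is that in which $A\mathcal K=\mathcal R(A)$.

## 3. Termination of breakdown-free GMRES

We analyze the following form of the method of Reichel and Ye. Lines 4 and 5 can be carried out on the Arnoldi coefficients, so each step costs one product.

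**ALGORITHM 1** (BFGMRES with Gaussian continuation vectors).

1. Set $v_1:=b/\|b\|$, $x_0:=0$, $J:=\emptyset$.
2. For $k=1,2,\dots$, perform lines 3–9.
3. Compute $w:=Av_k$.
4. If $w\notin\operatorname{span}\{Av_i:i\in J\}$, add $k$ to $J$.
5. Let $x_k$ minimize $\|b-Ax\|$ over $\operatorname{span}\{v_i:i\in J\}$.
6. If $Ax_k=b$ or $k=n$, stop.
7. Orthogonalize $w$ against $v_1,\dots,v_k$.
8. If $w=0$ (breakdown), draw a new standard Gaussian continuation vector, and let $w$ be its component orthogonal to $v_1,\dots,v_k$.
9. Set $v_{k+1}:=w/\|w\|$.

The vectors $v_i$ with $i\notin J$ correspond to those set aside in the matrix $U_p$ of [13, Algorithm 1]. We continue after every breakdown that leaves a nonzero residual, and line 4 tests the entire vector $Av_k$, whereas the test in [13] omits its components along $U_p$. The latter change is needed. For $A=e_1e_2^T\in\mathbb R^{2\times2}$ and $b=e_1$, line 19 of the original algorithm rejects both admissible continuation vectors $\pm e_2$, although $Ae_2=b$.

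**THEOREM 3.1.** *The following statements hold with probability one.*

(i) *If (1.1) is consistent, Algorithm 1 draws exactly $s$ continuation vectors and stops with a solution at step $D+s$. Moreover, $D+s\le(1+1/h)D\le2D$.*

(ii) *If (1.1) is inconsistent, the first iterate $x_k$ that is a least-squares solution is computed after exactly $\sigma$ continuation vectors have been drawn, and $k\le\operatorname{rank}A+\sigma\le2\operatorname{rank}A$.*

*Proof.* By line 4, $x_k$ minimizes the residual over $\operatorname{span}\{v_1,\dots,v_k\}$. Let $z_1,z_2,\dots$ be the continuation vectors. The span first grows to $\mathcal K$. It then grows from $U_j:=\mathcal K+Z_j$ to $U_{j+1}$ through the spaces

$$U_j+\operatorname{span}\{z_{j+1},\dots,A^{i-1}z_{j+1}\},\qquad 1\le i\le m:=\dim U_{j+1}/U_j .$$

Suppose such a space with $i<m$ contains a solution $u+\pi(A)z_{j+1}$, where $u\in U_j$ and $\deg\pi<i$. Then $A\pi(A)z_{j+1}\in U_j$ and $\deg(t\pi)<m$, so $\pi=0$. Similarly, $\mathcal K_i$ contains no solution for $i<N$. A solution thus first appears in one of the spaces $U_j$, and Theorem 2.3 gives the counts in (i). If $s>0$, then $\deg f_i\ge h+1$ for $i\le s$, whence $D\ge sh$.

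In (ii), the number of continuation vectors follows from Theorem 2.4. An index is left out of $J$ only at a breakdown. If $k\ge1$, the index $k$ itself enters $J$, since the residual decreases at that step. Hence $k\le|J|+\sigma\le\operatorname{rank}A+\sigma$. $\square$

Part (ii) says when a least-squares solution is reached. It does not provide a transpose-free test for recognizing one.

## 4. The least possible number of products

An *algorithm* chooses vectors $y_1,y_2,\dots$ and receives $Ay_1,Ay_2,\dots$. Each $y_i$ is a Borel function of a random seed and the earlier products. We say that the algorithm *solves (1.1) with $q$ products* if $\operatorname{span}\{y_1,\dots,y_q\}$ contains a least-squares solution. For a consistent system this means that $b\in\operatorname{span}\{Ay_1,\dots,Ay_q\}$. A method that may output an arbitrary vector fits this definition after one more product, the one that evaluates its residual. For such methods the lower bound below holds with $q_*-1$ in place of $q_*$.

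Fix $A_0$ and $b$. Let $\mathcal S$ be the affine space of real $n\times n$ matrices $S$ with $Sb=b$, and set

$$\mathcal C(A_0,b):=\{S^{-1}A_0S:\ S\in\mathcal S,\ \det S\ne0\}.$$

Consistency, the rank, and the numbers $h,s,D$ are constant on this class. Algorithms may depend on $A_0$ and $b$.

**THEOREM 4.1.** *Let $A_0\in\mathbb R^{n\times n}$ and $b\ne0$, and put*

$$q_*:=\begin{cases}D,& b\in\mathcal R(A_0),\\ \operatorname{rank}A_0,& b\notin\mathcal R(A_0).\end{cases}$$

(i) *There is an algorithm that, for every $A\in\mathcal C(A_0,b)$, solves (1.1) with $q_*$ products with probability one.*

(ii) *For every algorithm and almost every $S\in\mathcal S$, the probability of solving (1.1) for $A=S^{-1}A_0S$ with fewer than $q_*$ products is zero.*

*Proof of* (i). In the inconsistent case, multiply $\operatorname{rank}A_0$ independent Gaussian vectors. The products almost surely span $\mathcal R(A)$.

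In the consistent case, take $z_0:=b$ and independent Gaussian vectors $z_1,\dots,z_s$. Put $U_i:=\mathcal K+Z_i$ and $U_{-1}:=\{0\}$. The dimension of $AU_i$ almost surely takes its maximal value, which depends only on the class. The numbers $m_i:=\dim AU_i/AU_{i-1}$ are therefore known in advance. Each of these quotients is cyclic with generator $Az_i$. Consequently the products $Az_i,\dots,A^{m_i}z_i$, $0\le i\le s$, span $AU_s$. By Theorem 2.3 there are $D$ of them, and their span contains $b$. $\square$

The rest of this section proves (ii). We draw $S$ from a positive density on $\mathcal S$, independently of the seed. By Fubini's theorem it suffices to show that the overall probability of success with fewer than $q_*$ products is zero.

**4.1. The information in the products.** We describe a partially known matrix by a module over $\Pi:=\mathbb R[t]$, in the spirit of the polynomial methods of linear systems theory [14]. The *saturation* of a submodule $P\subset M$ is

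$$\overline P:=\{m\in M:\ \pi m\in P\text{ for some nonzero }\pi\in\Pi\}.$$

Let $Q\subset W$ be finite-dimensional real subspaces of a $\Pi$-module $M$. We call $(Q,W)$ a *frame* of $M$ if $tQ\subset W$ and, for some complement $C$ of $Q$ in $W$,

$$M=Q\oplus C\oplus tC\oplus t^2C\oplus\cdots=Q\oplus\Pi C, \tag{4.1}$$

with every $t^i$ injective on $C$. For any complement $C$ we have $W+\dots+t^iW=Q+C+\dots+t^iC$. Counting dimensions shows that (4.1) then holds for every complement. The rank of $M$ is $\dim C$.

**LEMMA 4.2.** *Let $(Q,W)$ be a frame of $M$, and let $P$ be a submodule of rank $k$ generated by a subspace of $W$. Then*

$$\dim(P\cap W)-\dim(P\cap Q)=k,\qquad \overline P=P+(\overline P\cap Q).$$

*In particular, the torsion submodule of $M$ lies in $Q$.*

*Proof.* Choose a complement $C_P$ of $P\cap Q$ in $P\cap W$, and extend it to a complement $C_P\oplus C_1$ of $Q$ in $W$. The space $(P\cap Q)\oplus\Pi C_P$ is a submodule of $P$ containing $P\cap W$, so it equals $P$. Hence $\dim C_P=k$.

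Use the decomposition $M=Q\oplus\Pi C_P\oplus\Pi C_1$. Suppose that $m\in M$ has a nonzero $\Pi C_1$-component, of degree $i$, and let $\pi\neq0$. Multiplying the $Q$-component of $m$ by $\pi$ contributes to $\Pi C_1$ only in degrees below $\deg\pi$. Thus $\pi m$ has a nonzero $\Pi C_1$-component of degree $i+\deg\pi$, and $\pi m\notin P$. It follows that $\overline P\subset Q+P$, which gives the second formula. The last assertion is the case $P=\{0\}$. $\square$

From now on $W=\mathbb R^n$ is the space in which the algorithm works. Let $V$ be a second copy of $\mathbb R^n$, made into a $\Pi$-module by $tv:=A_0v$. We view $S$ as a map $W\to V$. If $A=S^{-1}A_0S$ is known on a subspace $Q\subset W$, define

$$M=M(Q):=(\Pi\otimes_{\mathbb R}W)\big/\big\langle t\otimes y-1\otimes Ay:\ y\in Q\big\rangle .$$

The pair $(Q,W)$ is a frame of $M$. Indeed, on $Q\oplus(\Pi\otimes C)$ let $t$ act as $A:Q\to Q\oplus C$ on the first summand and by multiplication on the second. The natural maps between this module and $M$ are mutually inverse. We note that

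$$\operatorname{rank}M=n-\dim Q,\qquad M/tM\cong W/AQ,\qquad W\cap tM=AQ. \tag{4.2}$$

If $Q^+\supset Q$, then $M(Q^+)$ is the quotient of $M(Q)$ by the submodule generated by the elements $tu-Au$, $u\in Q^+$.

Since $SAy=A_0Sy$, the map $S$ extends to a homomorphism $\varphi:M\to V$ with $\varphi(b)=b$. Let $\Phi\subset\mathcal S$ be the affine space of all matrices that extend in this way. Its invertible elements are exactly those that give the observed products on $Q$.

A *history* consists of the seed, the products revealed so far, and possibly finitely many revealed random variables that take finitely many values. Each vector to be multiplied must be a Borel function of the preceding history.

**LEMMA 4.3.** *Almost surely, the conditional law of $S$ given the history is absolutely continuous with respect to Lebesgue measure on $\Phi$.*

*Proof.* The statement holds initially. It survives conditioning on a variable with finitely many values, since this is conditioning on an event of positive probability.

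Consider a product with a vector $y$ determined by the history. The map $F(S)=S^{-1}A_0Sy$ is rational on $\Phi$, so its differential has constant rank on an open subset of full measure. By the constant rank theorem, this subset is covered by countably many charts in which $F$ is a coordinate projection. Fubini's theorem in these charts shows that the conditional law given $F(S)$ is almost surely absolutely continuous with respect to the volume measure on the level set. That level set consists of the invertible elements of the new affine space $\Phi$. $\square$

Let $Y$ be the saturation of $\Pi b$ in $M$. The module $M/Y$ is finitely generated and torsion-free, so

$$M=Y\oplus M',\qquad M'\text{ free}. \tag{4.3}$$

Splittings and bases can be computed from Smith forms by finitely many arithmetic operations and tests, and we choose them as Borel functions of the history. For $e\in M$, let $\gamma_e$ be the greatest common divisor of the coordinates of its $M'$-component, with $\gamma_e=0$ if this component vanishes.

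The condition $\varphi(b)=b$ does not restrict $\varphi|_{M'}$. Lemma 4.3 therefore has two consequences.

**(A)** Given the history and $\varphi|_Y$, the images under $\varphi$ of a basis of $M'$ have a joint density.

**(B)** Let the real subspace $L\subset M$ be determined by the history, and let the real subspace $H\subset V$ be determined by the history and $\varphi|_Y$. Then almost surely every $e\in L$ with $\varphi(e)\in H$ satisfies $\gamma_eV\subset\varphi(L)+H$.

To obtain (B), apply Lemma 2.1 to the maps $L\to V/H$ with parameter $\varphi|_{M'}$. As the parameter varies, $\varphi(e)$ runs through a coset of $\gamma_eV$. Both statements can be used simultaneously for finitely many choices of the bases and subspaces.

**4.2. Consistent systems.** We follow the algorithm and occasionally reveal additional products free of charge. The space $Q$ is spanned by all vectors multiplied, including the free ones. Here $Z_j$ denotes the submodule of $V$ generated by $z_1,\dots,z_j$.

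*Proof of Theorem* 4.1(ii) *for $b\in\mathcal R(A_0)$.* We maintain an integer $g$, with $0\le g\le s$, that is determined by the history and almost surely has the following properties.

- (I1) At most $g$ free products have been revealed.
- (I2) $\dim Y/tY\le g+1$.
- (I3) $\dim(\varphi(Y)+Z_{s-g})\ge D+s$ for almost every $z_1,\dots,z_{s-g}$.
- (I4) If $g<s$, then $b\notin t(\varphi(Y)+Z_{s-g-1})+t^{h+1}V$ for almost every $z_1,\dots,z_{s-g-1}$.
- (I5) $b\notin tM$.

Initially $Q=\{0\}$, $Y=\Pi b$, and $g=0$. Then (I3) and (I4) follow from Theorem 2.3, and the other properties are immediate.

We show that after each product requested by the algorithm, almost surely either these properties can be restored or the algorithm has used at least $D$ products. This proves the theorem, because by (4.2) property (I5) says that $Q$ contains no solution.

Let $y$ be the next vector. If $y\in Q$, nothing changes. Otherwise put

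$$Q':=Q\oplus\mathbb Ry,\qquad W':=W\oplus\mathbb R\,ty\subset M,\qquad q':=\dim Q'.$$

Taking a complement $C$ that contains $y$ in (4.1) shows that $(Q',W')$ is also a frame of $M$. By (I1), the algorithm has used at least $q'-g$ products, including the present one. We are therefore finished whenever

$$q'\ge D+g. \tag{4.4}$$

The product reveals the element $w:=ty-Ay\in W'\setminus W$. It satisfies $\varphi(w)=0$, and $M(Q')=M/\Pi w$. A superscript $+$ will mark objects after the step.

*Case 1: $w\notin Y+tM$.* Set $Q^+:=Q'$ and keep $g$. Here $\gamma_w(0)\ne0$, and the quotient of $Y^+$ by the image of $Y$ is isomorphic to $\Pi/(\gamma_w)$. Multiplication by $t$ is bijective on this quotient. Hence $Y^+$ is the sum of the image of $Y$ and $t^iY^+$, for every $i$. Thus $Y/tY\to Y^+/tY^+$ is onto, and

$$\varphi(Y)\subset\varphi(Y^+)\subset\varphi(Y)+t^iV\qquad\text{for every }i.$$

Properties (I1)–(I4) persist. If (I5) failed, then $b\in\alpha w+tM$ for some real $\alpha$, which is nonzero by the old (I5). This would put $w$ in $Y+tM$.

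*Case 2: $w\in L:=W'\cap(Y+tM)$.* The space $L$ is determined before the product is revealed. Let $T$ be the torsion submodule of $M$, and let $\varepsilon:=\operatorname{rank}Y\in\{0,1\}$. Thus $Y=T$ if $\varepsilon=0$, and $Y=T\oplus\Pi y_0$ for some $y_0$ if $\varepsilon=1$. By Lemma 4.2, $T\subset L$.

The space $W'$ has dimension $n+1$ and maps onto $M/(Y+tM)$, which has dimension $n-\dim Q-\varepsilon$. Hence

$$\dim L=q'+\varepsilon .$$

Let $c$ be the monic generator of the ideal $\{\pi\in\Pi:\pi V\subset\varphi(L)\}$. It divides $f_1$. If $c=1$, then $\varphi$ maps $L$ onto $V$ and annihilates $w$. In that event $q'\ge n\ge D+s$, and (4.4) holds. Assume from now on that $\deg c\ge1$, and set

$$H:=cV+\varphi(T)\subset\varphi(L),\qquad E:=\{e\in L:\varphi(e)\in H\}.$$

Since $\varphi(E)=H$ and $w\in E$,

$$\dim E\ge\dim H+1. \tag{4.5}$$

Apply (B) for each of the finitely many possible values of $c$. It gives $\gamma_eV\subset\varphi(L)$, and hence $c\mid\gamma_e$, for all $e\in E$. If $\varepsilon=1$, let $\mu$ be the minimal polynomial of $\varphi(y_0)$ modulo $H$, and put $Y_\mu:=T\oplus\Pi\mu y_0$. If $\varepsilon=0$, put $\mu:=1$ and $Y_\mu:=T$. In both cases $\mu\mid c$ and

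$$E=L\cap(Y_\mu\oplus cM'). \tag{4.6}$$

Let $P$ be the submodule generated by $E$, and let $k$ be its rank. We have $T\subset P$, and $k\ge1$ because $w\notin W\supset T$. By (4.6), the spaces $E$, $P$, and $\overline P$ belong to a finite list, indexed by $(c,\mu)$, that is determined before the product is revealed. We may therefore apply (A) and (B) to them.

The module $\overline P/T$ is a direct summand of rank $k$ of the free module $M/T$. The image of $\overline P$ in $M/(T+cM)$ thus has dimension $k\deg c$. By (4.6), the image of $P$ has dimension at most $\varepsilon(\deg c-\deg\mu)$. Consequently

$$\dim\overline P/P\ge(k-\varepsilon)\deg c+\deg\mu .$$

Lemma 4.2 for the frame $(Q',W')$, together with (4.5), now gives

$$
\begin{aligned}
q'\ge\dim(\overline P\cap Q')&=\dim\overline P/P+\dim(P\cap W')-k\\
&\ge(k-\varepsilon)\deg c+\deg\mu+\dim H+1-k\\
&\ge\dim H+\deg\mu+(k-\varepsilon)(\deg c-1).
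\end{aligned}\tag{4.7}
$$

*Case 2a: $k-\varepsilon\ge s-g$.* Modulo $H$, the space $\varphi(Y)$ has dimension $\deg\mu$, and each cyclic submodule of $V$ has dimension at most $\deg c$. By (I3),

$$D+s\le\dim H+\deg\mu+(s-g)\deg c .$$

Comparison with (4.7) yields $q'\ge D+s-(s-g)$, which is (4.4).

*Case 2b: $k-\varepsilon<s-g$.* Now $g<s$ and $k\le s-g$. Put $U:=\overline P\cap W$, so that $\overline P\cap W'=U\oplus\mathbb Rw$. By Lemma 4.2, $\overline P=P+(\overline P\cap Q')$. Moreover, $\varphi(P)=H=\varphi(E)$. Therefore

$$\varphi(\overline P)=\varphi(\overline P\cap W')=SU,$$

and $U$ is invariant under $A$. The same lemma shows that $\overline P\cap W'=(P\cap W')+(\overline P\cap Q')$, and hence that $\overline P\cap Q'=U\cap Q'$ has codimension $k$ in $\overline P\cap W'$. Its codimension in $U$ is thus $k-1$.

We reveal $(c,\mu)$, which determines $U$. We then reveal $k-1$ free products so that $A$ is known on $Q^+:=Q'+U$. The new module is $M^+=M/\Delta$, where $\Delta$ is generated by $w$ and the elements $tu-Au$, $u\in U$. Since $AU\subset U$,

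$$\Delta\subset\overline P\cap\ker\varphi. \tag{4.8}$$

Write the saturation of $Y+\overline P$ as $Y\oplus M''$, where $M''$ is a direct summand of $M'$. Its rank $\rho:=\operatorname{rank}M''$ satisfies $k-1\le\rho\le k$. Set $g^+:=g+\rho\le s$.

We claim that $Y^+$ is the image of $Y\oplus M''$ in $M^+$. This image is saturated, because by (4.8) the quotient of $M^+$ by it is the free module $M'/M''$. On the other hand, $E$ is mapped into $U$, which is a finite-dimensional submodule of $M^+$. The image of $\overline P$ is therefore torsion, and the image of $Y\oplus M''$ is torsion modulo $\Pi b$. This proves the claim.

Property (I1) persists because $k-1\le\rho$, and (I2) persists by the claim. The claim also gives $\varphi(Y^+)=\varphi(Y)+\varphi(M'')$. For each module $M''$ in the finite list, (A) shows that the images of a basis have a joint density given the old history and $\varphi|_Y$. By Fubini's theorem, they can almost surely serve as $\rho$ of the vectors $z_i$ in (I3) and, if $g^+<s$, in (I4). Hence these two properties persist.

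It remains to check (I5). Suppose that $b\in tM^+$, so that $e:=b-tx\in\Delta$ for some $x\in M$. By (4.8), $e\in\overline P$ and $\varphi(e)=0$. Splitting $x$ according to (4.3) gives

$$b\in t\varphi(Y)+\gamma_eV .$$

By the old (I4), $t^{h+1}$ does not divide $\gamma_e$. Thus $\gamma_eV$ contains an eigenvector from each of the $s$ nilpotent Jordan blocks of $A_0$ of order greater than $h$. Statement (B), applied to $\overline P$ and the zero subspace, shows that $\gamma_eV\subset\varphi(\overline P)$. Hence

$$\dim\varphi(\overline P)/t\varphi(\overline P)=\dim\big(\varphi(\overline P)\cap\mathcal N(A_0)\big)\ge s .$$

However, $e\notin tM$ by the old (I5). So $e$ gives a nonzero element of the kernel of the surjection $\overline P/t\overline P\to\varphi(\overline P)/t\varphi(\overline P)$. Since $\overline P\cong T\oplus\Pi^k$ and $Y\cong T\oplus\Pi^\varepsilon$, the old (I2) yields

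$$\dim\varphi(\overline P)/t\varphi(\overline P)\le\dim T/tT+k-1\le g+k-\varepsilon<s .$$

This contradiction restores (I5) and completes the proof. $\square$

**4.3. Inconsistent systems.** No free products are needed in this case.

*Proof of Theorem* 4.1(ii) *for $b\notin\mathcal R(A_0)$.* Consider the history after $q<\operatorname{rank}A_0$ products, and put $\nu:=n-\operatorname{rank}A_0$. By (4.2) and (4.3), $\operatorname{rank}M'\ge n-q-1\ge\nu$. Let $r$ be the component of $b$ orthogonal to $AQ$. Then $r^Tb=\|r\|^2>0$.

Take $\nu$ elements $m_i$ of a basis of $M'$, and vectors $w_i\in W$ with $w_i\equiv m_i$ modulo $tM$. Set

$$u_i:=w_i-\alpha_ib,\qquad\alpha_i:=\frac{r^Tw_i}{r^Tb}.$$

These vectors are determined by the history and are orthogonal to $r$. Since $Su_i\equiv\varphi(m_i)-\alpha_ib$ modulo $tV$, statement (A) shows that the $Su_i$ almost surely span the $\nu$-dimensional space $V/tV$. Equivalently,

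$$\mathbb R^n=\mathcal R(A)+\operatorname{span}\{u_1,\dots,u_\nu\}.$$

If $Q$ contained a least-squares solution, then $r$ would be its residual and would be orthogonal to $\mathcal R(A)$. This would force $r=0$, a contradiction. $\square$

Theorems 3.1 and 4.1 give the following comparison.

**COROLLARY 4.4.** *For every matrix in $\mathcal C(A_0,b)$, Algorithm 1 almost surely reaches a least-squares solution within twice the optimal number $q_*$ of products for the class. For consistent systems it uses exactly $q_*+s$ products.*

## 5. Examples

The counts below follow from (1.4) and Theorem 3.1.

*Example 5.1.* If $A$ is nilpotent and (1.1) is consistent, then $\delta=0$ and

$$D=\sum_{p_i>h}(p_i-1).$$

Let $A$ have one Jordan block of order three and $m$ blocks of order two. If $b$ is the eigenvector of the large block, then $h=2$, $s=1$, and $D=2$. Algorithm 1 uses three products for every $m$, although there are $m+1$ nontrivial nilpotent blocks. If $b$ is the eigenvector of a small block, then $h=1$, $s=m+1$, and $D=m+2$. In both cases GMRES breaks down at its first step, and (1.2) gives the whole space. When all blocks have order $h+1$, we have $D=sh$, so the factor $1+1/h$ in Theorem 3.1 is attained.

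*Example 5.2.* Let $A$ be nonderogatory, let (1.1) be consistent, and suppose that GMRES breaks down without a solution. Then $s=1$, $f_2=1$, and $D=n-1$. However early the breakdown occurs, an exact solution on this class requires $n-1$ products. Algorithm 1 uses $n$.

*Example 5.3.* This example illustrates the term $\delta$ and shows that exactness cannot be dropped from Theorem 4.1. Let

$$A=\operatorname{diag}\left(\begin{bmatrix}0&1\\0&0\end{bmatrix},B,\dots,B\right),\qquad b=[1,0,u^T,0,\dots,0]^T,$$

where $B\in\mathbb R^{m\times m}$ is nonsingular, has the cyclic vector $u$, and occurs at least twice. If $\chi$ is the characteristic polynomial of $B$, then $f_1=t^2\chi$ and $f_2=\chi$. Thus $s=1$, $\delta=m$, and $D=2m+1$.

Now let $y=b+\eta z$ with $z$ Gaussian and $\eta\neq0$. Almost surely, the $m+1$ products $Ay,\dots,A^{m+1}y$ span a space that contains $e_1$ and the vector obtained from $y$ by setting its first two entries to zero. They therefore give a residual of norm at most $|\eta|\,\|z\|$. An arbitrarily small residual can thus be cheaper than a zero residual. We have not determined the complexity of approximate solution on a similarity class, nor the effect of round-off.
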